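\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,latexsym,theorem,enumerate}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\vare}{\varepsilon}
\newcommand{\stoch}{\stackrel{\PP}{\longrightarrow}}
\newcommand{\distr}{\stackrel{\mathcal D}{\longrightarrow}}
\newcommand{\distre}{\stackrel{\mathcal D}{=}}
\newcommand{\proofend}{\hfill\mbox{$\Box$}\medskip}

\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Cor}[Lem]{Corollary.}
\newtheorem{Def}[Lem]{Definition.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

\begin{document}

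\begin{center}
{\bfseries\Large A converse central limit theorem for Bajraktarevi\'c means in dimension at least three, and counterexamples in dimensions one and two}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\renewcommand{\thefootnote}{}
\footnote{\textit{2020 Mathematics Subject Classifications\/}: 60F05, 60E07, 26E60, 62F12}
\footnote{\textit{Key words and phrases\/}: Bajraktarevi\'c mean, deviation mean, ratio estimator, converse central limit theorem, stable law, Mittag-Leffler distribution.}}

\begin{abstract}
We study when the Bajraktarevi\'c mean $\sum p(\xi_j)\xi_j/\sum p(\xi_j)$ of independent and identically distributed random vectors in $\RR^d$ has a nondegenerate normal limit. We call the convergence classical if it comes from a weak law of large numbers for the denominator and a central limit theorem for the centered numerator. For $d\geq3$, with no moment assumptions and with arbitrary centerings and norming matrices $A_n$, we prove that either the convergence is classical and $|\det A_n|=n^{d/2+o(1)}$, or $|\det A_n|\leq n^{1+o(1)}$. In particular, convergence at rate $\sqrt n$ is classical. This is false for $d=1,2$: for each $\alpha\in(0,2)$ we construct a nonintegrable weight function such that the mean of uniform observations is asymptotically normal at rate $\sqrt n$, while its numerator is asymptotically $\alpha$-stable. A regularly varying rate of index $\gamma>0$ admits a nonclassical normal limit if and only if $\gamma\leq1/\max(2,d)$. Under a stochastic compactness condition on the weights, we also give a necessary and sufficient condition for asymptotic normality at rate $\sqrt n$.
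\end{abstract}

\section{Introduction}

For the arithmetic mean of independent and identically distributed (i.i.d.) random variables, the central limit theorem has a converse: a normal limit at rate $\sqrt n$ requires a finite variance. For more general means one usually has only sufficient conditions. Barczy and P\'ales \cite{BarPal} gave such conditions for deviation means, that is, for the solutions $t$ of equations $\sum_{j=1}^nD(\xi_j,t)=0$. Their principal example is the Bajraktarevi\'c mean, which corresponds to $D(x,t)=p(x)(f(x)-f(t))$ and is known in statistics as a ratio estimator or a self-normalized importance sampling estimator. We ask how far the moment assumptions of their central limit theorem can be relaxed for this mean. The answer turns out to depend on the dimension of the observations.

Throughout, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product, $\|\cdot\|$ is the operator norm, and $I_d$ is the identity matrix. We write $\stoch$ and $\distr$ for convergence in probability and in distribution, and $N$ for a standard normal variable.

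\begin{Def}[Weighted mean, Bajraktarevi\'c mean]
Let $(\xi,W)$, $(\xi_j,W_j)$, $j\in\NN$, be i.i.d.\ with values in $\RR^d\times(0,\infty)$. Put
\[
 S_n:=\sum_{j=1}^nW_j,\qquad B_n:=\frac1{S_n}\sum_{j=1}^nW_j\xi_j .
\]
We call $B_n$ a weighted mean. We call it a Bajraktarevi\'c mean if $W=p(\xi)$ with a Borel function $p:\RR^d\to(0,\infty)$.
\end{Def}

For $d=1$, the mean with a general generator $f$ is $f^{-1}$ of the weighted mean of $f(\xi_1),\dots,f(\xi_n)$, so we take $f$ to be the identity. Our general theorems hold for all weighted means, and all our examples are Bajraktarevi\'c means.

The following is Theorem 4.1 of \cite{BarPal} for $D(x,t)=p(x)(x-t)$. Under stronger assumptions it was proved earlier by Barczy and Burai \cite{BarBur}.

\begin{Thm}[Barczy and P\'ales]\label{Thm_BP}
Let $d=1$ and $W=p(\xi)$. Suppose that $\EE W<\infty$, and that the score $W(\xi-t_0)$ has mean zero and a finite positive variance for some $t_0\in\RR$. Then
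\[
 \sqrt n(B_n-t_0)\distr\cN\big(0,\ \EE(W^2(\xi-t_0)^2)/(\EE W)^2\big).
\]
\end{Thm}

We consider the most general form of this conclusion,
\begin{equation}\label{CLT}
 A_n(B_n-c_n)\distr\cN(0,I_d),
\end{equation}
where $A_n$ are nonrandom invertible matrices and $c_n\in\RR^d$ are nonrandom vectors.

\begin{Def}[Classical convergence]
The convergence \eqref{CLT} is called classical if there are $t_0\in\RR^d$ and $a_n>0$ such that
\[
 A_n(c_n-t_0)\to0,\qquad \frac{S_n}{a_n}\stoch1,\qquad
 \frac{A_n}{a_n}\sum_{j=1}^nW_j(\xi_j-t_0)\distr\cN(0,I_d).
\]
\end{Def}

Thus classical convergence covers Theorem \ref{Thm_BP} and its extensions to scores that are attracted to a normal law and weights that obey a weak law of large numbers. The question is whether a normal limit can arise in any other way.

We recall the closest results known to us. Gin\'e, G\"otze and Mason \cite{GGM} proved that Student's statistic is asymptotically standard normal only if the observations are centered and attracted to a normal law. Ferger \cite{Fer} gave necessary and sufficient conditions for the weak convergence of one-dimensional convex M-estimators, assuming a square integrable score. Weighted means with heavy-tailed weights were studied by Breiman \cite{Bre} and by Kevei and Mason \cite{KevMas}; see also the survey of Pitman \cite{Pit}. In these last works the weights are independent of the observations and the mean is not rescaled.

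Our results are the following.
\begin{itemize}
\item For $d\geq3$, nonclassical convergence forces $|\det A_n|\leq n^{1+o(1)}$, whereas classical convergence has $|\det A_n|=n^{d/2+o(1)}$ (Theorem \ref{Thm_gap}). Nothing is assumed about the law of $(\xi,W)$.
\item If the weights satisfy the stochastic compactness condition \eqref{F}, then one limit relation for the law of $(\xi,W)$ is necessary and sufficient for a given nondegenerate normal limit at rate $\sqrt n$ (Theorem \ref{Thm_crit}).
\item For $d\leq2$, this relation has solutions whose score is attracted to a stable law of any index $\alpha\in(0,2)$ (Theorem \ref{Thm_stable}). Their weights are necessarily nonintegrable.
\item A regularly varying scalar rate of index $\gamma>0$ admits nonclassical convergence exactly when $\gamma\leq1/\max(2,d)$ (Theorem \ref{Thm_rates}). Hence the bound in Theorem \ref{Thm_gap} is sharp.
\end{itemize}

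Section \ref{sec_weight} characterizes classical convergence by the size of the largest weight. Section \ref{sec_converse} proves the converse theorem. The idea is that a subsample which contains a dominant weight is about as accurate as the whole sample. Among $K$ subsamples of equal size, a given one is therefore $\sqrt K$ times more accurate than usual with probability at least of order $K^{-1}$, while a normal law allows only $K^{-d/2}$. Section \ref{sec_crit} obtains the criterion from a description of the L\'evy processes whose two coordinates have a normal ratio. Section \ref{sec_ex} contains the examples, and the auxiliary results are collected in an appendix.

\section{Classical convergence and the largest weight}\label{sec_weight}

Put
\[
 R_n:=\frac{\max_{j\leq n}W_j}{S_n},\qquad \rho_n:=\EE R_n,\qquad
 \varphi(v):=1-\EE\ee^{-vW},\qquad \Delta_n:=|\det A_n| .
\]
The function $\varphi$ is a concave increasing bijection of $[0,\infty)$ onto $[0,1)$. For $n\geq2$, define $v_n$ by $n\varphi(v_n)=1$. Clearly $\rho_n\geq1/n$. Covering $\{1,\dots,m\}$ by subsets of size $n$ gives
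\begin{equation}\label{cover}
 \rho_m\leq\lceil m/n\rceil\rho_n,\qquad m\geq n .
\end{equation}

Along the full sequence, the next lemma is due to Breiman \cite{Bre} and O'Brien \cite{OBr}. We need it along subsequences.

\begin{Lem}\label{Lem_rs}
Along any subsequence of $\NN$, we have $\rho_n\to0$ if and only if $S_n/a_n\stoch1$ for some $a_n>0$.
\end{Lem}

\noindent{\bf Proof.}
Since $\EE\ee^{-v_nS_{n-1}}=(1-1/n)^{n-1}\geq\ee^{-1}$, we have $\PP(v_nS_{n-1}\leq3)\geq\ee^{-1}-\ee^{-3}>1/4$. As $R_n\geq\sum_{j\leq n}(W_j/S_n)^2$, it follows that
\[
 \rho_n\geq\frac n4\EE\Big[\Big(\frac{v_nW}{3+v_nW}\Big)^2\Big]\geq\frac n{64}\EE\min(1,v_n^2W^2).
\]
For each $\lambda>0$ there is $C_\lambda$ with $|1-\ee^{-\lambda x}-\lambda(1-\ee^{-x})|\leq C_\lambda\min(1,x^2)$ for $x\geq0$. So $\rho_n\to0$ implies $n\varphi(\lambda v_n)\to\lambda$, that is, $v_nS_n\stoch1$.

Conversely, if $S_n/a_n\stoch1$, then $n\varphi(\lambda/a_n)\to\lambda$, and
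\[
 n\EE[(1-\ee^{-W/a_n})^2]=2n\varphi(1/a_n)-n\varphi(2/a_n)\to0 .
\]
Hence $\max_{j\leq n}W_j/a_n\stoch0$, and $\rho_n\to0$.
\proofend

\begin{Lem}\label{Lem_double}
Assume \eqref{CLT}, and put $G_n:=A_nA_{2n}^{-1}$ and $g_n:=A_n(c_{2n}-c_n)$. Along any subsequence on which $\rho_n\to0$, we have $G_nG_n^\top\to I_d/2$, $g_n\to0$ and $\Delta_{2n}/\Delta_n\to2^{d/2}$.
\end{Lem}

\noindent{\bf Proof.}
Write $B_{2n}=\lambda_nB_n+(1-\lambda_n)B_n'$, where $B_n'$ is an independent copy of $B_n$ and $\lambda_n=S_n/S_{2n}$. By Lemma \ref{Lem_rs}, $\lambda_n\stoch1/2$. Therefore
\[
 G_nA_{2n}(B_{2n}-c_{2n})+g_n=A_n(B_{2n}-c_n)\distr\cN(0,I_d/2),
\]
and Theorem \ref{Thm_weak}(i) gives the assertions.
\proofend

\begin{Lem}\label{Lem_classical}
Let $d\geq1$. The convergence \eqref{CLT} is classical if and only if $\rho_n\to0$. In this case $\Delta_n=n^{d/2+o(1)}$.
\end{Lem}

\noindent{\bf Proof.}
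Classical convergence implies $\rho_n\to0$ by Lemma \ref{Lem_rs}. Suppose that $\rho_n\to0$. By Lemma \ref{Lem_double}, there is $n_1$ such that $\|G_n\|\leq3/4$ for $n\geq n_1$. For such $n$,
\[
 \|A_nA_{2^kn}^{-1}\|\leq(3/4)^k,\qquad A_n(c_{2^{k+1}n}-c_{2^kn})=A_nA_{2^kn}^{-1}g_{2^kn},\qquad k\geq0 .
\]
So $t^{(n)}:=\lim_kc_{2^kn}$ exists, $B_{2^kn}\stoch t^{(n)}$ as $k\to\infty$, and
\[
 |A_n(c_n-t^{(n)})|\leq4\sup_{m\geq n}|g_m|\to0\qquad\text{as }n\to\infty .
\]
For $m,n\geq n_1$, the mean $B_{2^kmn}$ is a convex combination of $m$ copies of $B_{2^kn}$, and also of $n$ copies of $B_{2^km}$. Hence $t^{(m)}=t^{(n)}=:t_0$. With $a_n$ from Lemma \ref{Lem_rs},
\[
 \frac{A_n}{a_n}\sum_{j=1}^nW_j(\xi_j-t_0)=\frac{S_n}{a_n}A_n(B_n-t_0)\distr\cN(0,I_d),
\]
so the convergence is classical.

In a rowwise i.i.d.\ array with convergent row sums, a single summand tends to zero in probability. We may therefore add one more observation to the last sum and to $S_n$, which gives $A_n(B_{n+1}-t_0)\distr\cN(0,I_d)$. By Theorem \ref{Thm_weak}(i), $\Delta_{n+1}/\Delta_n\to1$. Together with Lemma \ref{Lem_double}, this yields $\Delta_n/\Delta_{\lfloor n/2\rfloor}\to2^{d/2}$, and so $\Delta_n=n^{d/2+o(1)}$.
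\proofend

\section{Converse central limit theorem for weighted means}\label{sec_converse}

Our main result is the following dichotomy.

\begin{Thm}\label{Thm_gap}
Let $d\geq3$ and assume \eqref{CLT}. Then exactly one of the following holds:
\begin{enumerate}[(i)]
\item the convergence is classical and $|\det A_n|=n^{d/2+o(1)}$;
\item $\inf_n\rho_n>0$ and $|\det A_n|\leq n^{1+o(1)}$.
\end{enumerate}
\end{Thm}

The proof rests on the next estimate, in which it is essential that $C$ does not depend on $K$.

\begin{Lem}\label{Lem_volume}
Let $d\geq1$ and assume \eqref{CLT}. For each $\vare\in(0,1)$ there is $C=C(\vare,d)\geq1$ with the following property. For each $K\in\NN$, all sufficiently large $n$, and all $m$ with $n\leq m\leq Kn$,
\[
 \rho_{2m}\geq\vare\qquad\text{implies}\qquad\Delta_m\leq CK\Delta_n .
\]
\end{Lem}

\noindent{\bf Proof.}
The vectors $\zeta_j:=W_jA_m(\xi_j-c_m)/S_{2m}$, $1\leq j\leq2m$, are exchangeable, and
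\[
 |\zeta_1+\dots+\zeta_m|=\frac{S_m}{S_{2m}}|A_m(B_m-c_m)|\leq|A_m(B_m-c_m)| .
\]
Let $\zeta^*:=\max_{k\leq2m}|\zeta_1+\dots+\zeta_k|$. By \eqref{CLT} and the maximal inequality of Pruss (Theorem \ref{Thm_Pruss}), there is $r=r(\vare,d)$ such that $\PP(\zeta^*>r)\leq\vare/4$ for all large $m$.

Cover $\{1,\dots,2m\}$ by at most $2K$ subintervals $J$, each consisting of $n$ consecutive integers. Let $S_J$ and $B_J$ be the total weight and the weighted mean over $J$. Then $B_J\distre B_n$, and
\[
 \frac{S_J}{S_{2m}}|A_m(B_J-c_m)|=\Big|\sum_{j\in J}\zeta_j\Big|\leq2\zeta^* .
\]
If $\rho_{2m}\geq\vare$, then $\PP(R_{2m}\geq\vare/2)\geq\vare/2$, so the event $\{R_{2m}\geq\vare/2,\ \zeta^*\leq r\}$ has probability at least $\vare/4$. On this event, an interval containing the largest weight satisfies $|A_m(B_J-c_m)|\leq4r/\vare$. Consequently,
\begin{equation}\label{smallball}
 \frac\vare4\leq2K\PP\big(|A_m(B_n-c_m)|\leq4r/\vare\big).
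\end{equation}

The event in \eqref{smallball} says that $A_n(B_n-c_n)$ lies in a nonrandom ellipsoid of volume $\omega_d(4r/\vare)^d\Delta_n/\Delta_m$, where $\omega_d$ is the volume of the unit ball. The standard normal density is bounded by $1$. By Theorem \ref{Thm_weak}(ii), for all large $n$ the probability in \eqref{smallball} exceeds this volume by at most $\vare/(16K)$, uniformly in $m$. Hence
\[
 \frac\vare8\leq2K\omega_d\Big(\frac{4r}\vare\Big)^d\frac{\Delta_n}{\Delta_m},
\]
which is the assertion.
\proofend

\noindent{\bf Proof of Theorem \ref{Thm_gap}.}
The two cases exclude each other by Lemma \ref{Lem_classical}.

Suppose first that $\rho_n\geq\vare>0$ for all $n$, and fix $K\geq2$. Lemma \ref{Lem_volume} gives $\Delta_m\leq CK\Delta_{\lceil m/K\rceil}$ for all large $m$. By iteration,
\[
 \limsup_{m\to\infty}\frac{\ln\Delta_m}{\ln m}\leq\frac{\ln(CK)}{\ln K}.
\]
Letting $K\to\infty$, we obtain (ii).

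Suppose now that $\inf_n\rho_n=0$. By Lemma \ref{Lem_classical}, it is enough to show that $\rho_n\to0$. Since $d\geq3$, we have $2^{d/2}>5/2$. By Lemma \ref{Lem_double} and $\rho_n\geq1/n$, there is $\vare_0\in(0,1)$ such that
\begin{equation}\label{growth}
 \rho_n<\vare_0\qquad\text{implies}\qquad\Delta_{2n}\geq\tfrac52\Delta_n .
\end{equation}
Fix $\vare\in(0,\vare_0)$ and let $C=C(\vare,d)$. Choose $k\in\NN$ with $(5/2)^k>C2^k$, and put $K:=2^k$. Take $n$ with $\rho_n<\vare/(2K)$, so large that Lemma \ref{Lem_volume} applies from $n$ onwards.

We claim that $\rho_{2^ln}<\vare$ for all $l\geq0$. Otherwise, let $l$ be the least index with $\rho_{2^{l+1}n}\geq\vare$, and put $m:=2^ln$. By \eqref{cover}, $l>k$. Applying \eqref{growth} to $m/K,2m/K,\dots,m/2$, and then Lemma \ref{Lem_volume}, we get
\[
 (5/2)^k\Delta_{m/K}\leq\Delta_m\leq C2^k\Delta_{m/K},
\]
contrary to the choice of $k$. The claim and \eqref{cover} give $\rho_m<2\vare$ for all $m\geq n$. As $\vare$ can be arbitrarily small, $\rho_n\to0$.
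\proofend

\begin{Cor}\label{Cor_converse}
Let $d\geq3$, and suppose that $\sqrt n(B_n-c_n)\distr\cN(0,\Sigma)$ with $\Sigma$ positive definite. Then $R_n\stoch0$, $S_n/a_n\stoch1$ for some $a_n>0$, and, for some $t_0\in\RR^d$, the score $W(\xi-t_0)$ belongs to the domain of attraction of $\cN(0,\Sigma)$.
\end{Cor}

\noindent{\bf Proof.}
For $A_n=\sqrt n\,\Sigma^{-1/2}$, case (ii) of Theorem \ref{Thm_gap} is impossible.
\proofend

\begin{Rem}
Corollary \ref{Cor_converse} is an analogue, for weighted means, of the theorem of Gin\'e, G\"otze and Mason \cite{GGM}. In the language of importance sampling, if three estimates with the same weights have a nondegenerate joint normal limit at rate $\sqrt n$, then the largest weight is asymptotically negligible. Section \ref{sec_ex} shows that two estimates do not suffice.
\proofend
\end{Rem}

\section{Criterion for the central limit theorem for weighted means}\label{sec_crit}

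In this section we assume the stochastic compactness condition
\begin{equation}\label{F}
 \limsup_{v\to0^+}\frac{\varphi(v/2)}{\varphi(v)}<1 .
\end{equation}
It holds whenever $\varphi$ is regularly varying at $0$ with a positive index. This is the case if $\EE W<\infty$, or if the tail of $W$ is regularly varying with a negative index.

\begin{Thm}\label{Thm_crit}
Let $d\geq1$, $t_0\in\RR^d$, let $\Sigma$ be positive definite, and assume \eqref{F}. Then $\sqrt n(B_n-t_0)\distr\cN(0,\Sigma)$ if and only if
\begin{equation}\label{crit}
 \lim_{v\to0^+}\frac1{\varphi(v)}\EE\bigg[1-\exp\bigg\{-vW\bigg(1-\frac{\langle u,\Sigma u\rangle}2-\frac{\ii\langle u,\xi-t_0\rangle}{\sqrt{\varphi(v)}}\bigg)\bigg\}\bigg]=1
\end{equation}
for every $u\in\RR^d$ with $\langle u,\Sigma u\rangle<2$.
\end{Thm}

We first treat the limiting objects. Let $(X(s),Y(s))_{s\geq0}$ be a L\'evy process in $\RR\times[0,\infty)$, and write
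\[
 \EE\ee^{\ii uX(s)-yY(s)}=\ee^{-s\Psi(u,y)},\qquad\Phi(y):=\Psi(0,y),\qquad u\in\RR,\ y\geq0 .
\]
Suppose that, for some $C,\theta>0$,
\begin{equation}\label{poly}
 \Phi(y)\leq Cy^\theta\quad(y\leq1),\qquad\Phi(y)\geq C^{-1}y^\theta\quad(y\geq1).
\end{equation}
Then $Y(s)>0$ almost surely for $s>0$, and $\Phi$ is an analytic, concave, increasing bijection of $(0,\infty)$. Since $\Phi(T)/T$ is nonincreasing, the map $T\mapsto T-u^2\Phi(T)/(2T)$ has derivative at least $1$. So, for $u\in\RR$ and $y>0$, the equation
\begin{equation}\label{T}
 T=y+\frac{u^2}2\,\frac{\Phi(T)}T
\end{equation}
has a unique positive solution $T(u,y)$, and this solution is real analytic.

\begin{Lem}\label{Lem_Levy}
Under \eqref{poly}, $X(s)/Y(s)$ has law $\cN(0,1/s)$ for every $s>0$ if and only if $\Psi(u,y)=\Phi(T(u,y))$ for all $u\in\RR$ and $y>0$.
\end{Lem}

\noindent{\bf Proof.}
Put $\widetilde\Psi(u,y):=\Phi(T(u,y))$ and $\widetilde m_k(s,y):=(-\ii\partial_u)^k\ee^{-s\widetilde\Psi(u,y)}|_{u=0}$. For odd $k$ this derivative vanishes. For $k\geq1$, Lagrange's formula \eqref{Lagrange} gives
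\[
 \widetilde m_{2k}(s,y)=(2k-1)!!\,(-\partial_y)^{k-1}h_k(y),\qquad
 h_k(y):=s\Phi'(y)\ee^{-s\Phi(y)}\Big(\frac{\Phi(y)}y\Big)^k .
\]
The L\'evy--Khintchine formula and the inequality $x^j\ee^{-x}\leq j!(1-\ee^{-x})$ yield $y^j|\Phi^{(j)}(y)|\leq j!\Phi(y)$ for $j\geq1$. Hence
\[
 y^{k+1+j}|h_k^{(j)}(y)|\leq C_{k,j,s}\Phi(y)^{k+1}(1+\Phi(y))^j\ee^{-s\Phi(y)},\qquad j\geq0 .
\]
By \eqref{poly}, we can integrate by parts $k-1$ times, with absolutely convergent integrals and no boundary terms. This gives
\[
 \frac1{(2k-1)!}\int_0^\infty y^{2k-1}(-\partial_y)^{k-1}h_k(y)\,\dd y
 =\frac1{k!}\int_0^\infty s\Phi(y)^k\ee^{-s\Phi(y)}\Phi'(y)\,\dd y=s^{-k}.
\]
Thus, whatever $\Phi$ is,
\begin{equation}\label{mom1}
 \frac1{(k-1)!}\int_0^\infty y^{k-1}\widetilde m_k(s,y)\,\dd y=s^{-k/2}\EE N^k,\qquad k\in\NN .
\end{equation}
On the other hand, with $m_k(s,y):=\EE(X(s)^k\ee^{-yY(s)})$, Fubini's theorem gives
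\begin{equation}\label{mom2}
 \frac1{(k-1)!}\int_0^\infty y^{k-1}m_k(s,y)\,\dd y=\EE\big[(X(s)/Y(s))^k\big]
\end{equation}
for even $k$, and for all $k\in\NN$ if the even moments of the ratio are finite.

Suppose that $\Psi=\widetilde\Psi$. The finite measure $\EE(\ee^{-yY(s)};X(s)\in\cdot\,)$ then has a smooth Fourier transform, so it has all moments, and $m_k=\widetilde m_k$. By \eqref{mom1} and \eqref{mom2}, $X(s)/Y(s)$ has the moments of $\cN(0,1/s)$, and these determine its law.

Conversely, suppose that the ratios have the stated laws. Since
\[
 |X(s)|^k\ee^{-yY(s)}\leq(k/y)^k|X(s)/Y(s)|^k,
\]
the function $\Psi(\cdot,y)$ is smooth, with derivatives that are continuous in $y>0$. Put $e_k(y):=(-\ii\partial_u)^k(\widetilde\Psi-\Psi)(0,y)$, so that $e_0=0$. If $e_0=\dots=e_{k-1}=0$, then $m_k-\widetilde m_k=s\ee^{-s\Phi}e_k$. Now \eqref{mom1} and \eqref{mom2} give
\[
 \int_0^\infty y^{k-1}e_k(y)\ee^{-s\Phi(y)}\,\dd y=0,\qquad s>0,
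\]
with absolute convergence. Taking $\Phi(y)$ as a new variable and using the uniqueness of Laplace transforms, we get $e_k=0$.

By induction, the Fourier transform $\ee^{-\Psi(\cdot,y)}$ has the same Taylor series at $0$ as the analytic function $\ee^{-\widetilde\Psi(\cdot,y)}$. The corresponding measure therefore has an exponential moment, so its Fourier transform is analytic on $\RR$. It follows that $\Psi=\widetilde\Psi$.
\proofend

\noindent{\bf Proof of Theorem \ref{Thm_crit}.}
By the Cram\'er--Wold device, we may assume that $d=1$, $t_0=0$ and $\Sigma=1$. For $v>0$, put $n=n(v):=\lfloor1/\varphi(v)\rfloor$ and
\[
 X_v:=\frac v{\sqrt{\varphi(v)}}\sum_{j=1}^nW_j\xi_j,\qquad Y_v:=vS_n,\qquad
 \Psi_v(u,y):=\frac{1-\EE\ee^{\ii uvW\xi/\sqrt{\varphi(v)}-yvW}}{\varphi(v)} .
\]
The central limit theorem is equivalent to $X_v/Y_v\distr\cN(0,1)$ as $v\to0^+$. Condition \eqref{crit} says that $\Psi_v(u,1-u^2/2)\to1$ for $u^2<2$.

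By \eqref{F}, there are $C,\theta,v_0>0$ such that
\begin{equation}\label{potter}
 \varphi(yv)\leq Cy^\theta\varphi(v),\qquad y\leq1,\ v\leq v_0 .
\end{equation}
Hence $1-\EE\ee^{-yY_v}\leq Cy^\theta$ in this range, and $Y_v$ is tight as $v\to0^+$.

Suppose that $(X_v,Y_v)$ converges in distribution along a sequence $v\to0^+$. The limit is infinitely divisible, so it is the value at time $1$ of a L\'evy process $(X(s),Y(s))$ with some exponent $\Psi$. We have $(1-\varphi(v)\Psi_v)^n\to\ee^{-\Psi}$ locally uniformly on $\RR\times[0,\infty)$. Taking continuous logarithms, we get $\Psi_v\to\Psi$ locally uniformly. Consequently, the same normalized sums with $\lfloor sn\rfloor$ terms converge to $(X(s),Y(s))$. Moreover, $\Phi(y)=\lim\varphi(yv)/\varphi(v)$, so $\Phi(1)=1$, and \eqref{poly} follows from \eqref{potter}.

\emph{Necessity.} If the central limit theorem holds, then $X_v=Y_v\cdot(X_v/Y_v)$ is tight. For every subsequential limit, $X(s)/Y(s)$ has law $\cN(0,1/s)$ for all $s>0$. Since $T(u,1-u^2/2)=1$, Lemma \ref{Lem_Levy} gives $\Psi(u,1-u^2/2)=1$. This proves \eqref{crit}.

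\emph{Sufficiency.} Assume \eqref{crit}, and let $y:=1-u^2/2>0$. Then
\[
 \EE\big((1-\cos uX_v)\ee^{-Y_v}\big)\leq\EE\ee^{-yY_v}-\operatorname{Re}\EE\ee^{\ii uX_v-yY_v}.
\]
By concavity, $\varphi(yv)\geq y\varphi(v)$, so the upper limit of the right-hand side is at most $\ee^{-y}-\ee^{-1}$. Averaging over $u\in[0,h]$, where $0<h<1$, and using Fatou's lemma, we obtain
\[
 \limsup_{v\to0^+}\EE\big(\ee^{-Y_v};|X_v|\geq2/h\big)\leq2\ee^{-1}(\ee^{h^2/2}-1).
\]
As $Y_v$ is tight, so is $X_v$. Consider a subsequential limit. For $T>0$,
\[
 \Psi_{Tv}(u,y)=\frac{\varphi(v)}{\varphi(Tv)}\,\Psi_v\Big(uT\sqrt{\varphi(v)/\varphi(Tv)},\,Ty\Big).
\]
Passing to the limit and using \eqref{crit}, we find
\[
 \Psi\big(uT/\sqrt{\Phi(T)},\,T(1-u^2/2)\big)=\Phi(T),\qquad T>0,\ u^2<2 .
\]
By \eqref{T}, this is the identity of Lemma \ref{Lem_Levy} in parametric form. Thus every subsequential limit of $X_v/Y_v$ is standard normal.
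\proofend

For regularly varying weights, the limit law of the score is determined.

\begin{Cor}\label{Cor_stable}
Let $\varphi$ be regularly varying at $0$ with index $\beta\in(0,1)$, and suppose that $\sqrt n(B_n-t_0)\distr\cN(0,\Sigma)$ with $\Sigma$ positive definite. Then $\sqrt n\,v_n\sum_{j=1}^nW_j(\xi_j-t_0)$ converges to the stable law with characteristic function
\[
 \exp\big\{-(\langle u,\Sigma u\rangle/2)^{\alpha/2}\big\},\qquad\text{where }\ \alpha:=\frac{2\beta}{2-\beta}.
\]
\end{Cor}

\noindent{\bf Proof.}
In the preceding proof, every subsequential limit has $\Phi(y)=y^\beta$. Letting $y\to0^+$ in \eqref{T} gives $\Psi(u,0)=(u^2/2)^{\beta/(2-\beta)}$. Apply this to each one-dimensional projection, with $v=v_n$.
\proofend

\begin{Rem}
(i). Under the assumptions of Theorem \ref{Thm_BP}, a Taylor expansion shows that the limit in \eqref{crit} equals
\[
 1-\frac{u^2}2\Big(\Sigma-\frac{\EE(W^2(\xi-t_0)^2)}{(\EE W)^2}\Big).
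\]
So Theorem \ref{Thm_crit} contains Theorem \ref{Thm_BP}.

(ii). Subsequential infinitely divisible limits of the numerator and the denominator were used by Kevei and Mason \cite{KevMas}. Formulas like \eqref{mom2} are standard for randomly weighted averages, see \cite{Pit}. The additional step here is the solution of the resulting moment equations by \eqref{T}.
\proofend
\end{Rem}

\section{Examples of nonclassical limit theorems}\label{sec_ex}

For $\delta\in(0,1]$, let $M_\delta$ be a Mittag-Leffler variable of index $\delta$. That is, $M_\delta=\tau^{-\delta}$, where $\EE\ee^{-y\tau}=\ee^{-y^\delta}$; in particular, $M_1=1$. We use only its well-known moments
\begin{equation}\label{ML}
 \EE M_\delta^r=\frac{\Gamma(1+r)}{\Gamma(1+\delta r)},\qquad r\geq0 .
\end{equation}

The first example shows that Corollary \ref{Cor_converse} fails for $d\leq2$, even if the moment exponents $1$ and $2$ of Theorem \ref{Thm_BP} are lowered by an arbitrarily small amount.

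\begin{Thm}\label{Thm_stable}
Let $d\in\{1,2\}$, $\alpha\in(0,2)$ and $\beta:=2\alpha/(2+\alpha)$. Let $\xi$ be uniform on $(-1,1)^d$. There is an even Borel function $p>0$ such that the Bajraktarevi\'c mean satisfies
\[
 \sqrt n\,B_n\distr\cN\Big(0,\frac{2(1-\beta)}\pi I_d\Big),
\]
while $n^{-1/\alpha}\sum_{j=1}^np(\xi_j)\xi_j$ converges to a nondegenerate symmetric $\alpha$-stable law. For $q>0$, we have $\EE p(\xi)^q<\infty$ if and only if $q<\beta$, and $\EE|p(\xi)\xi|^q<\infty$ if and only if $q<\alpha$.
\end{Thm}

\noindent{\bf Proof.}
Put $\delta:=1-\beta$ and $\kappa:=\pi/(4\delta)$. Let $Z$ be uniform on the square $(-1,1)^2$, and let $M=M_\delta$ be independent of $Z$. Let $\eta$ consist of the first $d$ coordinates of $Z$, and put
\[
 W:=\big(M/|Z|^2\big)^{1/\beta}.
\]
Lemma \ref{Lem_function} provides an even function $p$ and a vector $\xi\distre\eta$ with $W=p(\xi)$ and $|\xi-\eta|\leq|Z|^2$. By symmetry,
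\[
 L_v(u,y):=v^{-\beta}\EE\big[1-\ee^{\ii v^{1-\beta/2}W\langle u,\xi\rangle-yvW}\big]
 =v^{-\beta}\EE\big[1-\ee^{-yvW}\cos(v^{1-\beta/2}W\langle u,\xi\rangle)\big].
\]

We first find the limit of $L_v$. Substitute $Z=v^{\beta/2}z$, so that $vW=w:=(M/|z|^2)^{1/\beta}$. The integrals of $\min(1,w)$ and $\min(1,w^2|z|^2)$ over $z\in\RR^2$ are finite multiples of $M$ and $M^{2/(2-\beta)}$, and hence have finite expectations. For bounded $u$, replacing $\xi$ by $\eta$ changes the cosine by at most $\min(2,Cw^2|z|^2|Z|)$, because $|\cos a-\cos b|\leq|a^2-b^2|/2$. Here $|Z|\leq\sqrt2$, and $|Z|\to0$ for fixed $z$. By dominated convergence, as $v\to0^+$,
\[
 L_v(u,y)\to L(u,y):=\frac14\int_{\RR^2}\EE\big[1-\ee^{-yw}\cos(|u|wz_1)\big]\,\dd z,
\]
locally uniformly in $u$.

Next we compute $L$, using polar coordinates with $|z|^2=Mw^{-\beta}$. By \eqref{ML},
\[
 L(0,y)=\frac\pi4\Gamma(1-\beta)\EE(M)\,y^\beta=\kappa y^\beta .
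\]
In particular, $\varphi(v)\sim\kappa v^\beta$, and \eqref{F} holds. For $k\geq1$ and $y>0$,
\begin{align*}
 \frac14\int_{\RR^2}\EE\big[\ee^{-yw}(wz_1)^{2k}\big]\,\dd z
 &=\frac{\pi\beta}4\,\frac{(2k)!}{4^k(k!)^2}\,\EE(M^{k+1})\int_0^\infty\ee^{-yw}w^{(k+1)\delta+k-2}\,\dd w\\
 &=\kappa\,\frac{(2k)!}{4^kk!}\,(-\partial_y)^{k-1}\big(\beta y^{-(k+1)\delta}\big),
\end{align*}
since $\EE M^{k+1}=k!/(\delta\,\Gamma((k+1)\delta))$. Expanding the cosine and applying \eqref{Lagrange}, we obtain
\begin{equation}\label{L}
 \frac{L(u,y)}\kappa=y^\beta+\sum_{k=1}^\infty\frac{(|u|^2/4)^k}{k!}\,\partial_y^{k-1}\big(\beta y^{\beta-1}y^{k(\beta-1)}\big)=T^\beta,
\end{equation}
where $T$ is the positive solution of $T=y+\frac14|u|^2T^{\beta-1}$. The series converges absolutely for small $|u|$, which justifies the expansion. It also shows that $\int\EE[\ee^{-yw}(\cosh(awz_1)-1)]\,\dd z<\infty$ for some $a>0$. Hence $L$ is a real analytic function of $|u|$, and $L(u,y)=\kappa T^\beta$ for all $u$.

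Now take $t_0=0$ and $\Sigma=I_d/(2\kappa)=(2\delta/\pi)I_d$. The limit in \eqref{crit} is
\[
 \kappa^{-1}L\big(u/\sqrt\kappa,\,1-|u|^2/(4\kappa)\big).
\]
At this point $T=1$, so the limit equals $1$. Theorem \ref{Thm_crit} gives the normal limit. Corollary \ref{Cor_stable} gives the stable limit, since $\sqrt n\,v_n\sim\kappa^{-1/\beta}n^{-1/\alpha}$. Finally, $p(\xi)$ and $p(\xi)\xi$ lie in the domains of normal attraction of stable laws of indices $\beta$ and $\alpha$. Their tails are therefore of exact order $x^{-\beta}$ and $x^{-\alpha}$, which proves the assertions on moments.
\proofend

We finish by determining the rates at which nonclassical convergence can occur.

\begin{Thm}\label{Thm_rates}
Let $d\geq1$, and let $b:[1,\infty)\to(0,\infty)$ be continuous and regularly varying with index $\gamma>0$. The following are equivalent:
\begin{enumerate}[(i)]
\item some weighted mean satisfies \eqref{CLT} with $A_n=b(n)I_d$, and the convergence is not classical;
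\item some Bajraktarevi\'c mean satisfies $b(n)B_n\distr\cN(0,I_d)$ and $R_n\stoch1$;
\item $\gamma\leq1/\max(2,d)$.
\end{enumerate}
\end{Thm}

\noindent{\bf Proof.}
By Lemma \ref{Lem_classical}, (ii) implies (i).

Assume (i). If $d\geq3$, Theorem \ref{Thm_gap} gives $\gamma d\leq1$. To show that always $\gamma\leq1/2$, pass to the first coordinate and assume $d=1$. If the means of $K$ disjoint subsamples all lie in a half-line, then so does the mean of their union. Choosing the half-line according to the sign of $c_n-c_{Kn}$, we get
\[
 \PP\big(b(n)|B_{Kn}-c_{Kn}|>1\big)\geq\min_\pm\PP\big(\pm b(n)(B_n-c_n)>1\big)^K .
\]
Letting $n\to\infty$ gives $\PP(|N|>K^\gamma)\geq\PP(N>1)^K$ for every $K$. Hence $2\gamma\leq1$, and (iii) holds.

Assume (iii), and put $c:=2\gamma$, so that $c\leq1$ and $d/2\leq1/c$. Let $V$ be the product of two independent variables. The first has the beta law with parameters $d/2$ and $1/c-d/2$, and equals $1$ if $d/2=1/c$. The second has the law of $M_c$ reweighted by the density $M_c^{1/c}/\EE M_c^{1/c}$. By \eqref{ML},
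\[
 \EE V^r=\frac{\Gamma(d/2+r)}{\Gamma(d/2)\Gamma(1+cr)},\qquad r\geq0 .
\]
So, if $\cE$ is an independent standard exponential variable, then $\cE^cV$ has the gamma law with shape $d/2$. Let $\Theta$ be $\sqrt{2V}$ times an independent uniform unit vector. Then $\Theta$ is symmetric, has no atoms, has all moments, and $\cE^\gamma\Theta$ has law $\cN(0,I_d)$.

Let $U$ be uniform on $(0,1)$ and independent of $\Theta$. Put $\eta:=\Theta/b(1/U)$ and $W:=\ee^{1/U}$, and take $p$ and $\xi$ from Lemma \ref{Lem_function}. As $1/b$ is bounded, $\EE|\xi|<\infty$. In a sample of size $n$, let $U_{(1)}<U_{(2)}$ be the two smallest values of $U_j$, and let $j^*$ be the index of $U_{(1)}$. Then
\[
 1-R_n\leq n\ee^{1/U_{(2)}-1/U_{(1)}},\qquad
 |B_n-\xi_{j^*}|\leq2(1-R_n)\sum_{j=1}^n|\xi_j| .
\]
The variable $n^{-1}(1/U_{(1)}-1/U_{(2)})$ converges in distribution to an almost surely positive limit. Hence $R_n\stoch1$ and $b(n)(B_n-\xi_{j^*})\stoch0$.

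Since $nU_{(1)}\distr\cE$, the uniform convergence theorem for regularly varying functions gives
\[
 b(n)\eta_{j^*}=\frac{b(n)}{b(1/U_{(1)})}\,\Theta_{j^*}\distr\cE^\gamma\Theta .
\]
Finally, $b(n)|\xi_{j^*}-\eta_{j^*}|\leq b(n)|\eta_{j^*}|^2\stoch0$. This proves (ii).
\proofend

\begin{Rem}
(i). For $d\geq3$, the choice $b(x)=(x\ln(1+x))^{1/d}$ shows that, in case (ii) of Theorem \ref{Thm_gap}, the exponent $1$ cannot be lowered and the term $o(1)$ cannot be omitted.

(ii). Nonintegrable weights are unavoidable in both theorems. If $\EE W<\infty$, then \eqref{CLT} is classical by Lemmas \ref{Lem_rs} and \ref{Lem_classical}.

(iii). The weights in Theorem \ref{Thm_stable} are the inverse distance weights of Shepard \cite{She}, multiplied by powers of Mittag-Leffler variables. The factorization of the gamma law in Theorem \ref{Thm_rates} belongs to the standard algebra of beta, gamma and stable variables. For $d=2$ and $\gamma=1/2$, it reduces to the representation of Box and Muller \cite{BoxMul}.

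(iv). The weights in Theorem \ref{Thm_rates} have a slowly varying tail and violate \eqref{F}. For $d\leq2$, we do not have a criterion that covers all weights without assuming \eqref{F}.
\proofend
\end{Rem}

\appendix

\section{Appendix: Auxiliary results}

\begin{Thm}[Pruss \cite{Pru}]\label{Thm_Pruss}
There is an absolute constant $c$ such that, for all exchangeable random vectors $\zeta_1,\dots,\zeta_{2m}$ in $\RR^d$ and all $r\geq0$,
\[
 \PP\Big(\max_{k\leq2m}|\zeta_1+\dots+\zeta_k|>r\Big)\leq c\PP\big(|\zeta_1+\dots+\zeta_m|>r/c\big).
\]
\end{Thm}

Part (i) of the next theorem is the convergence of types theorem of Billingsley \cite{Bil} for normal limits. Part (ii) is due to Ranga Rao \cite{Rao}.

\begin{Thm}\label{Thm_weak}
Let $Z_n\distr Z$, where $Z$ has law $\cN(0,I_d)$.
\begin{enumerate}[(i)]
\item If $G_nZ_n+g_n\distr\cN(0,\sigma^2I_d)$ with $\sigma>0$, nonrandom matrices $G_n$ and nonrandom vectors $g_n$, then $G_nG_n^\top\to\sigma^2I_d$ and $g_n\to0$.
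\item $\PP(Z_n\in E)-\PP(Z\in E)\to0$ uniformly over convex Borel sets $E$.
\end{enumerate}
\end{Thm}

We use Lagrange's formula \cite[Section 7.32]{WW} in the following form. Let $g$ and $H$ be analytic near $y$, and let $T$ be the solution near $y$ of $T=y+xg(T)$. Then, for small $|x|$,
\begin{equation}\label{Lagrange}
 H(T)=H(y)+\sum_{k=1}^\infty\frac{x^k}{k!}\,(H'g^k)^{(k-1)}(y).
\end{equation}

The last lemma turns a random weight into a function of the observation.

\begin{Lem}\label{Lem_function}
Let $(\eta,W)$ take values in $\RR^d\times(0,\infty)$. Suppose that $\eta$ has no atoms and that $(-\eta,W)\distre(\eta,W)$. Then there are an even Borel function $p:\RR^d\to(0,\infty)$ and, on an extension of the probability space, a vector $\xi\distre\eta$ such that $W=p(\xi)$ and $|\xi-\eta|\leq|\eta|^2$ almost surely.
\end{Lem}

\noindent{\bf Proof.}
Partition $\RR^d\setminus\{0\}$ into Borel cells $E_k$, $-E_k$, $k\in\NN$, with $\operatorname{diam}E_k\leq\inf_{x\in E_k}|x|^2$. Let $\ell(x)$ be the cell containing $x$.

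If $\PP(\eta\in E_k)>0$, then the conditional law of $\eta$ given $\eta\in E_k$ has no atoms. So some Borel map $p:E_k\to(0,\infty)$ carries it to the conditional law of $W$ given $\eta\in E_k$. Extend $p$ evenly, and put $p:=1$ elsewhere. By symmetry, $(\ell(\eta),p(\eta))\distre(\ell(\eta),W)$.

Let $Q(l,w;\cdot)$ be a regular conditional law of $\eta$ given $(\ell(\eta),p(\eta))=(l,w)$, and draw $\xi$ from $Q(\ell(\eta),W;\cdot)$. Then $\xi\distre\eta$, and almost surely $p(\xi)=W$ and $\ell(\xi)=\ell(\eta)$. The last equality gives $|\xi-\eta|\leq|\eta|^2$.
\proofend

\end{document}
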